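\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\M}{\mathbb{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\KM}[1]{\ensuremath{(K\diamond#1)}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Repeating the Input in Selective Credibility-Limited Belief Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
A selective credibility-limited (SCL) update, in the sense of Aravanis and Koutras, may realize only part of its input. We ask what happens when the input is repeated until it is accepted, and whether the resulting limit obeys the Katsuno--Mendelzon (KM) postulates. Working over finite signatures, we consider SCL operators that respect the symmetries of their credible faithful assignment and eventually accept every reachable input. Consistency of the limit then depends only on reachability. For every set of the other KM postulates, we determine which classes of plausibility orders guarantee that some such operator satisfies the set in the limit. Sets that omit the disjunction postulate can always be secured. The disjunction postulate can be secured exactly when the orders in the class are all interval orders, or are all rigid (free of non-trivial automorphisms). The full set can be secured exactly when they all come from total preorders, or are all rigid. We also show that the exponents for which a power of an SCL operator is again SCL can form any eventually periodic set containing~$1$. Finally, among KM operators invariant under renaming and negating atoms, Forbus's operator is the only limit of an SCL update that changes one atom at a time.
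\end{abstract}

\noindent\textbf{\textit{Keywords:}} Belief Update, Selective Acceptance, Iterated Belief Change, Interval Orders, Hamming Distance

\section{Introduction}

An update operator describes how beliefs should follow a change in the world. In the theory of Katsuno and Mendelzon (KM)~\cite{km}, every initially possible world moves to its most plausible successors satisfying the input, and plausibility may be an arbitrary partial order. Ferm\'e \emph{et al.}~\cite{fkps} allow only some successors to be credible. When no credible successor satisfies the input, their credibility-limited (CL) operators discard the source world, and their consistent variant (CCL) leaves it where it is. Aravanis and Koutras~\cite{ak} recently added a third response. Their \emph{selective credibility-limited} (SCL) operators weaken the input to a proxy, as in selective revision~\cite{fh}, and realize the proxy instead.

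This response has a consequence that appears not to have been examined. Under KM, CL, and CCL update, repeating an input achieves nothing, since each surviving world either satisfies the input already or is stuck. Under SCL update, a partial realization changes the world, and more may be credible afterwards. A robot that is told to put a cup away may at first manage only to pick it up, and finish the job when told again. To an observer who sees only the beginning and the end, the sequence of attempts is a single update, which we call the \emph{limit}. Can partial realizations be chosen so that the limit is a rational update?

We take the credible sets and their orders as given, and make two demands on the choice of proxies. The operator should be \emph{effective}: if a world of the input can be reached by credible transitions, then repetition leads to acceptance. It should also be \emph{impartial}: every symmetry of the given data is a symmetry of the operator. For an effective operator, the limit preserves consistency exactly when all worlds are mutually reachable, and only three other KM postulates can fail. These are the conjunction postulate \KM6, the reciprocity postulate \KM7, and the disjunction postulate \KM8.

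Our main result, Theorem~\ref{thm:main}, settles every combination of the three. Suppose that the orders on credible successors are drawn from a class $\R$. The table shows when, over every finite signature and for all such data, some effective and impartial operator satisfies the postulates in the limit. An order is \emph{ranked} if it comes from a total preorder, and \emph{rigid} if it has no non-trivial automorphism.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
\textbf{Postulates required} & \textbf{Necessary and sufficient condition on $\R$}\\ \hline
not including \KM8 & none\\
including \KM8, but not \KM6 & all interval orders, or all rigid\\
including \KM8 and \KM6 & all ranked, or all rigid
\end{tabular}
\end{center}

\noindent The rigid alternative disappears as soon as $\R$ contains the two-element antichain. In that case, partial orders suffice for a single rational update, but total preorders are exactly what is needed to guarantee one by effective and impartial repetition.

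Two further results accompany the classification. First, the set of $n$ for which $n$ repetitions of an SCL operator form an SCL operator can be any eventually periodic set containing~$1$ (Theorem~\ref{thm:spectrum}). Second, we consider KM operators that are invariant under renaming and negating atoms, and ask which of them can be carried out in small steps (Theorem~\ref{thm:forbus}). If a step changes at most one atom, only Forbus's operator can. If a step changes at most $k$ atoms and the operator refines Winslett's, then the final outcome changes at most $k-1$ atoms more than necessary, however many steps are taken.

\paragraph{Roadmap.} Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:prelude} and~\ref{sec:update} fix the setting. Section~\ref{sec:repeat} introduces powers and limits. Section~\ref{sec:main} proves the classification, and Section~\ref{sec:forbus} treats small steps. We close with some open questions.

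\section{Related Work}\label{sec:related}

The idea of repeating an input until it is accepted, and imposing postulates on the outcome, is due to Konieczny and Pino P\'erez~\cite{kpp}, who introduced \emph{improvement operators}. The closest precedent for our question is the credibility-limited improvement of Booth \emph{et al.}~\cite{bfkp}. Both works concern revision, where repetition acts by modifying the ordering held in an epistemic state. Orderings also evolve in the iterated update of Ferm\'e and Gon\c{c}alves~\cite{fg}. Here the orders stay fixed, and repetition has an effect only because the world moves. Aravanis and Koutras~\cite{ak} list iteration as a direction for future work, without considering repeated inputs.

Our first construction uses the dilation of formulae, which goes back to Dalal~\cite{dalal} and was developed by Bloch \emph{et al.}~\cite{bloch}. Its analysis uses a preferential model in which several states carry the same world~\cite{klm}. In the language of choice theory, \KM6 and \KM8 are Sen's conditions $\alpha$ and $\gamma$~\cite{sen}. It is classical that a union of optimizing choices satisfies $\alpha$, but may violate $\gamma$~\cite{am}. Our obstructions must go further, since an operator may choose a different union for each input. Holliday \emph{et al.}~\cite{holliday} obtain related conflicts between symmetry and $\gamma$ in voting, under resoluteness conditions that we do not impose. Interval orders~\cite{fishburn} have been used as a semantics for belief change by Rott~\cite{rott} and by Booth and Varzinczak~\cite{bv}. In the present article they arise as the boundary of an existence theorem.

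Haret~\cite{haret} characterizes Dalal's revision, which agrees with Forbus's update~\cite{forbus} on complete theories. We use the same two invariances, under renaming and negating atoms. His characterization also assumes the revision postulates, which make the orders total, and an axiom that penalizes the addition of fresh atoms. Ours assumes neither, and derives the counting of atoms from repetition.

\section{Formal Prelude}\label{sec:prelude}

Let $\mathcal P$ be a finite non-empty set of atoms, and $\M$ the set of its worlds. We write $[\varphi]$ and $[K]$ for the worlds of a sentence $\varphi$ and of a theory $K$, and $Cn$ for classical consequence. We put $K+\psi=Cn(K\cup\{\psi\})$. A theory is complete if it has exactly one world.

By an \emph{order} we mean a strict partial order on a finite set; only the strict part of a preorder matters for update. The set of minimal elements of $A$ is $\min(A,\prec)$. An order is
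\begin{itemize}[nosep]
\item \emph{ranked} if there are no three elements $x,r,c$ with $x\prec r$ and $c$ incomparable to both;
\item an \emph{interval order} if there are no four elements whose only comparabilities are $x\prec r$ and $x'\prec r'$;
\item \emph{rigid} if its only automorphism is the identity.
\end{itemize}
Ranked orders are the strict parts of total preorders, and they are interval orders. We need the following standard facts~\cite{fishburn}.

\begin{lemma}\label{lem:N}
Let $\prec$ be an order on $D$, and put $N(u)=\{v\in D:u\not\prec v\}$.
\begin{enumerate}[label=(\alph*),nosep]
\item We have $u\in N(u)$, and $u\prec v$ implies $N(u)\subsetneq N(v)$.
\item If $\prec$ is an interval order and $y$ minimizes $|N(\cdot)|$ on $A\subseteq D$, then $\min(A,\prec)=A\cap N(y)$.
\item If $\prec$ is ranked, then $u\prec v$ iff $|N(u)|<|N(v)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
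Part (a) follows from irreflexivity and transitivity. For (b), suppose that $r'\in N(x)\setminus N(x')$ and $r\in N(x')\setminus N(x)$. Then $x\prec r$ and $x'\prec r'$, and transitivity excludes any coincidence or further comparability among these elements. Hence, in an interval order, the sets $N(u)$ form a chain. Now use $\min(A,\prec)=A\cap\bigcap_{u\in A}N(u)$. Part (c) follows from (a), since incomparable elements of a ranked order have the same set $N$.
\end{proof}

\section{KM and SCL Belief Update}\label{sec:update}

\subsection{The KM Postulates}

All our operators are \emph{pointwise}. That is, $K\diamond\varphi$ is the theory determined by a \emph{step function} $s:\M\times2^{\M}\to2^{\M}$ through
\[
[K\diamond\varphi]=\bigcup_{w\in[K]}s(w,[\varphi]).
\]
We number the postulates as in~\cite{ak}. Every pointwise operator satisfies closure \KM1, syntax independence \KM5, and decomposition over the worlds of $K$, \KM9. Each remaining postulate is equivalent to the condition on its right, required for all $w,A,B$. One direction takes $K$ complete, and the other takes unions over $w\in[K]$.

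\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l p{6.1cm} p{5.7cm}}
\KM2 & $\varphi\in K\diamond\varphi$ & $s(w,A)\subseteq A$\\
\KM3 & $K\diamond\varphi=K$ when $\varphi\in K$ & $s(w,A)=\{w\}$ when $w\in A$\\
\KM4 & $K\diamond\varphi$ is consistent when $K$ and $\varphi$ are & $s(w,A)\neq\varnothing$ when $A\neq\varnothing$\\
\KM6 & $K\diamond(\varphi\wedge\psi)\subseteq(K\diamond\varphi)+\psi$ & $s(w,A)\cap B\subseteq s(w,A\cap B)$\\
\KM7 & $K\diamond\varphi=K\diamond\psi$ when\newline $\psi\in K\diamond\varphi$ and $\varphi\in K\diamond\psi$ & $s(w,A)=s(w,B)$ when\newline $s(w,A)\subseteq B$ and $s(w,B)\subseteq A$\\
\KM8 & $K\diamond(\varphi\vee\psi)\subseteq Cn((K\diamond\varphi)\cup(K\diamond\psi))$\newline when $K$ is complete & $s(w,A)\cap s(w,B)\subseteq s(w,A\cup B)$
\end{tabular}
\end{center}

A \emph{KM operator} satisfies all nine postulates. Equivalently, $s(w,A)=\min(A,<_w)$, where each $<_w$ is an order on $\M$ with least element $w$~\cite{km}.

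\subsection{Credibility and Selective Acceptance}

A \emph{credible faithful assignment} $\A$, or simply an \emph{assignment}, gives each world $w$ a set $C_w\subseteq\M$ containing $w$, and an order $\prec_w$ on $C_w$ with least element $w$. We put $D_w=C_w\setminus\{w\}$, call its members the \emph{successors} of $w$, and call $(D_w,\prec_w)$ the \emph{local order} at $w$. An input is \emph{credible} from $w$ if it has a world in $C_w$. The operators with $s(w,A)=\min(A\cap C_w,\prec_w)$ are the \emph{CL operators}; they satisfy all KM postulates except possibly \KM4~\cite{fkps}.

\begin{definition}[SCL Operator, \cite{ak}]
An SCL operator over $\A$ is a pointwise operator with
\[
s(w,[\varphi])=\min\big([f_w(\varphi)]\cap C_w,\prec_w\big),
\]
where the proxies $f_w(\varphi)$ are sentences such that (F1) $\varphi\models f_w(\varphi)$; (F2) equivalent inputs have equivalent proxies; (F3) $f_w(f_w(\varphi))\equiv f_w(\varphi)$; and (F4) $f_w(\varphi)\equiv\varphi$ whenever $\varphi$ is credible from $w$. It is consistency-preserving if it satisfies \KM4.
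\end{definition}

The proxies can be eliminated from this definition.

\begin{lemma}\label{lem:normal}
A pointwise operator is an SCL operator over $\A$ iff, for all $w$ and $A$:
\begin{enumerate}[label=\textup{\bf(S\arabic*)},nosep,leftmargin=3em]
\item if $A\cap C_w\neq\varnothing$, then $s(w,A)=\min(A\cap C_w,\prec_w)$;
\item otherwise, $s(w,A)$ is a (possibly empty) antichain of $(C_w,\prec_w)$.
\end{enumerate}
Moreover, $(C_w,\prec_w)$ is determined by $s(w,\cdot)$.
\end{lemma}

\begin{proof}
Necessity follows from (F4) and the fact that minimal elements form an antichain. For sufficiency, let $A=[\varphi]$ and choose $f_w(\varphi)$ with worlds $A\cup s(w,A)$. In case (S1) this set is $A$. In case (S2) it meets $C_w$ in the antichain $s(w,A)$. Thus the proxies induce $s$, and (F1), (F2), and (F4) hold. Each proxy is credible or equivalent to $\varphi$, which gives (F3).

Finally, $r\in C_w$ iff $s(w,\{r\})=\{r\}$. For distinct $r,r'\in C_w$, we have $r\prec_w r'$ iff $s(w,\{r,r'\})=\{r\}$.
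\end{proof}

CL update always chooses $\varnothing$ in (S2), and CCL update always chooses $\{w\}$.

\section{Repeated Belief Update}\label{sec:repeat}

\subsection{Powers and Limits}

\begin{definition}[Powers and Limit]
The $n$-th power $\diamond^n$ of an SCL operator updates $n$ times by the same input. Its step function is given by
\[
s^0(w,A)=\{w\},\qquad s^{n+1}(w,A)=\bigcup_{v\in s^n(w,A)}s(v,A).
\]
The limit $\diamond^\infty$ is the pointwise operator with $s^\infty(w,A)=s^n(w,A)$ if $s^n(w,A)\subseteq A$ for some $n$, and $s^\infty(w,A)=\varnothing$ if there is no such $n$.
\end{definition}

Worlds of $A$ do not move, so the choice of $n$ is immaterial. Every limit satisfies \KM1--\KM3, \KM5, and \KM9. For KM, CL, and CCL operators, all positive powers coincide. For SCL operators the situation is very different.

\begin{theorem}\label{thm:spectrum}
Let $T$ be a set of positive integers. There is an SCL operator $\diamond$, over some finite signature, with $T=\{n\geq1:\diamond^n\text{ is an SCL operator}\}$ iff $T$ is eventually periodic and contains $1$.
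\end{theorem}

\begin{proof}
\underline{\bf Right-to-left implication.} Choose $1\le j<m$ so that $T$ has period $m-j+1$ from $j$ onwards. Put $g(i)=i+1$ for $i<m$, and $g(m)=j$. Let $i_n=g^{n-1}(1)$. Then $i_n\le n$, and $n\in T$ iff $i_n\in T$.

Take distinct worlds $w,z,x_1,\dots,x_m,y_1,\dots,y_m$. Let $D_w$ be the antichain $\{x_1,y_1\}$, and let $D_{x_i}=\{x_{g(i)}\}$ and $D_{y_i}=\{y_{g(i)}\}$. Other worlds have no successors. Define an order $<$ on $W=\{w\}\cup\{x_i,y_i:i\le m\}$ by placing $w$ first, placing smaller indices before larger ones, and adding $x_i<y_i$ iff $i\notin T$.

On a non-credible input $A$, a world $v\neq w$ moves to its successor if it has one, and otherwise stays. The world $w$ moves to $\{x_1\}$ if $\min(A\cap W,<)$ has the form $\{x_i\}$, to $\{y_1\}$ if it has the form $\{y_i\}$, and to $\{x_1,y_1\}$ otherwise. By Lemma~\ref{lem:normal}, this defines an SCL operator.

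Fix $n\geq1$. A world $v\neq w$ follows a fixed path until it meets $A$. Hence $s^n$ satisfies (S1) and (S2) at $v$, for the set of worlds met within $n$ steps, ordered by first visit. At $w$, let $B$ consist of $w$ and the worlds with index at most $n$. If $A$ meets $B$, then $s^n(w,A)=\min(A\cap B,<)$; for index $1$ this uses $1\in T$. Otherwise $s^n(w,A)\subseteq\{x_{i_n},y_{i_n}\}\subseteq B$, and both worlds occur when $A=\{z\}$. By Lemma~\ref{lem:normal}, the only possible credible set and order at $w$ are $(B,<)$. Thus $\diamond^n$ is SCL iff $\{x_{i_n},y_{i_n}\}$ is an antichain, that is, iff $n\in T$.

\medskip\noindent\underline{\bf Left-to-right implication.} There are finitely many step functions, and, for fixed $s$, the function $s^n$ determines $s^{n+1}$. So the powers are eventually periodic. Clearly $1\in T$.
\end{proof}

\subsection{Effective and Impartial Operators}

Theorem~\ref{thm:spectrum} shows that good behaviour under repetition has to be designed. We now state what a design should achieve.

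A \emph{route} of length $d$ is a sequence $w_0,\dots,w_d$ with $w_{i+1}\in D_{w_i}$. Let $d(w,A)$ be the least length of a route from $w$ to a world of $A$, or $\infty$ if there is none. The assignment is \emph{connected} if there is a route from every world to every world. A \emph{symmetry} of $\A$ is a permutation $\sigma$ of $\M$ that maps each $(C_w,\prec_w)$ isomorphically onto $(C_{\sigma w},\prec_{\sigma w})$.

\begin{definition}[Effectiveness, Promptness, Impartiality]
An SCL operator over $\A$ is
\begin{itemize}[nosep]
\item effective if $s^\infty(w,A)\neq\varnothing$ whenever $d(w,A)<\infty$;
\item prompt if $\varnothing\neq s^d(w,A)\subseteq A$ whenever $d=d(w,A)<\infty$;
\item impartial if it commutes with every symmetry $\sigma$ of $\A$, that is, $s(\sigma w,\sigma A)=\sigma s(w,A)$.
\end{itemize}
\end{definition}

Prompt operators are effective, and use the fewest repetitions possible. If $d(w,A)=\infty$, then $s^\infty(w,A)=\varnothing$ for every operator. Hence the limit of an effective operator satisfies \KM4 iff $\A$ is connected. Impartiality holds for any rule that chooses proxies from the assignment alone, without using the names of worlds. An operator that commutes with $\sigma$ passes this property on to its powers and its limit.

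\begin{example}[The Two-Handed Robot]\label{ex:robot}
A cup lies on the floor ($w$). A robot can pick it up with either hand ($u_0$ or $u_1$), and neither is preferred. Hand $i$ can put the cup on the table on its side ($x_i$), in the sink on its side ($c_i$), or on a central shelf ($r$). The table is more plausible than the shelf, and the sink is comparable to neither. From these five places, the cup can only return to the floor.

An instruction to put the cup in one of a given set of places is not credible from $w$. CL and CCL update never carry it out. An SCL operator can weaken it so that the cup is picked up, and then succeed at the second attempt. Impartiality requires mirror-image instructions to be treated in mirror-image ways.
\end{example}

\section{Rationality in the Limit}\label{sec:main}

We give two constructions of prompt operators and two obstructions, and then combine them.

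\subsection{Moving Closer to the Input}

The simplest policy takes the most plausible steps that bring the input closer. This amounts to dilating the input until it becomes credible.

\begin{proposition}\label{prop:dilation}
Over every assignment there is an impartial, prompt, consistency-preserving SCL operator whose limit satisfies \KM6 and \KM7.
\end{proposition}

\begin{proof}
If $0<d(w,A)<\infty$, put
\[
s(w,A)=\min\big(\{u\in D_w:d(u,A)<d(w,A)\},\prec_w\big),
\]
and otherwise put $s(w,A)=\{w\}$. Conditions (S1) and (S2) hold, and the operator is impartial, prompt, and consistency-preserving by construction.

Fix $w$, and consider the routes from $w$ of length less than $|\M|$. Put $\pi\lhd\pi'$ if $\pi$ is shorter than $\pi'$, or if they have equal length and $w_i\prec_{w_{i-1}}w'_i$ at the first index $i$ where they differ. This lexicographic relation is an order. Let $\Pi(A)$ be the set of these routes that end in $A$, and suppose $d=d(w,A)<\infty$. Minimal routes in $\Pi(A)$ have length $d$. An initial part $w_0,\dots,w_i$ of such a shortest route, followed by $u\in D_{w_i}$, extends to a shortest route to $A$ iff $d(u,A)<d(w_i,A)$. So a shortest route is minimal in $\Pi(A)$ iff $w_{i+1}\in s(w_i,A)$ for all $i<d$. Therefore $s^\infty(w,A)$ is the set of endpoints of $\min(\Pi(A),\lhd)$. This also holds when $d=\infty$.

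A minimal route of $\Pi(A)$ that ends in $B$ is minimal in $\Pi(A\cap B)$, which gives \KM6. Under the hypothesis of \KM7, we have $\min\Pi(A)\subseteq\Pi(B)$ and $\min\Pi(B)\subseteq\Pi(A)$. If some $\pi\in\min\Pi(A)$ were not minimal in $\Pi(B)$, it would lie above a member of $\min\Pi(B)\subseteq\Pi(A)$, which is impossible. By symmetry, $\min\Pi(A)=\min\Pi(B)$, and \KM7 follows.
\end{proof}

\subsection{Comparing Whole Routes}

To obtain \KM8, we compare steps taken from different worlds. A \emph{labelling} consists of maps $\lambda_w:D_w\to\mathbb N$ such that $u\prec_w v$ implies $\lambda_w(u)<\lambda_w(v)$. The \emph{canonical} labelling is $\lambda_w(u)=|N_w(u)|$, where $N_w$ is defined from the local order as in Lemma~\ref{lem:N}. It is preserved by every symmetry.

The \emph{word} of a route is $\lambda_{w_0}(w_1)\cdots\lambda_{w_{d-1}}(w_d)$. Words are compared first by length and then lexicographically. A route from $w$ to $A$ is \emph{optimal} if its word is least among all routes from $w$ to $A$. For $r$ reachable from $w$, let $\kappa_w(r)$ be the word of an optimal route from $w$ to $\{r\}$. Define $\diamond_\lambda$ by
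\[
s(w,A)=\begin{cases}
\min(A\cap C_w,\prec_w) & \text{if }d(w,A)\le1,\\
\{w_1: w_0,\dots,w_d\text{ is optimal from $w$ to $A$}\} & \text{if }2\le d(w,A)<\infty,\\
\{w\} & \text{if }d(w,A)=\infty.
\end{cases}
\]
The worlds in the second case have equal labels, and so form an antichain. Thus $\diamond_\lambda$ is a consistency-preserving SCL operator. It is impartial whenever all symmetries preserve $\lambda$.

\begin{lemma}\label{lem:routes}
Let $0<d=d(w,A)<\infty$, and let $w_0,\dots,w_d$ range over the optimal routes from $w$ to $A$. For $n<d$, the set $s^n(w,A)$ consists of the worlds $w_n$, and $\kappa_w$ is constant on it. For $n\geq d$,
\begin{equation}\label{eq:limit}
s^n(w,A)=s^\infty(w,A)=\bigcup\min\big(A\cap D_{w_{d-1}},\prec_{w_{d-1}}\big).
\end{equation}
In particular, $\diamond_\lambda$ is prompt.
\end{lemma}

\begin{proof}
Replacing a prefix or suffix of a word by a smaller word makes the whole word smaller. Hence the part of an optimal route up to $w_n$ is optimal to $\{w_n\}$, and $\kappa_w(w_n)$ is the prefix of length $n$ of the optimal word. Likewise, the part from $w_n$ onwards is optimal from $w_n$ to $A$. Replacing it by any other optimal route from $w_n$ to $A$ leaves the word unchanged. The description of $s^n$ for $n<d$ now follows by induction on $n$. Each $w_{d-1}$ is at distance $1$ from $A$, so one more step gives~\eqref{eq:limit}.
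\end{proof}

\begin{proposition}\label{prop:interval}
If all local orders are interval orders and $\lambda$ is canonical, then the limit of $\diamond_\lambda$ satisfies \KM7 and \KM8.
\end{proposition}

\begin{proof}
Fix $w$. Let $F(A)$ be the set of reachable worlds of $A$ on which $\kappa_w$ is least. The optimal routes to $A$ are exactly the optimal routes to the individual members of $F(A)$. For reachable $y\neq w$, let $H(y)$ be the union of the sets $N_v(y)$, where $v$ ranges over the penultimate worlds of optimal routes to $y$. Put $H(w)=\{w\}$. Note that $H(y)$ contains $y$ and does not depend on $A$.

If an optimal route to $A$ ends with $v,y$, then $y$ has the least label in $A\cap D_v$. By Lemma~\ref{lem:N}(b), $\min(A\cap D_v,\prec_v)=A\cap N_v(y)$. Thus~\eqref{eq:limit} gives
\[
F(A)\ \subseteq\ s^\infty(w,A)\ =\ A\cap\bigcup_{y\in F(A)}H(y).
\]
This also holds when $d(w,A)$ is $0$ or $\infty$.

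Words are totally ordered, so $F(A\cup B)$ includes $F(A)$ or $F(B)$. Hence $s^\infty(w,A\cup B)$ includes $s^\infty(w,A)$ or $s^\infty(w,B)$, which implies \KM8. Under the hypothesis of \KM7, we have $F(A)\subseteq B$ and $F(B)\subseteq A$, so $F(A)=F(B)$. The two results are then $A\cap Z$ and $B\cap Z$ for the same set $Z$, and the hypothesis says that each includes the other.
\end{proof}

\begin{proposition}\label{prop:ranked}
Suppose that either (a) all local orders are ranked and $\lambda$ is canonical, or (b) every $\lambda_w$ is injective. Then the limit of $\diamond_\lambda$ is a CL operator, and all positive powers of $\diamond_\lambda$ are SCL operators.
\end{proposition}

\begin{proof}
Fix $w$, and let $W$ be the set of worlds reachable from $w$. We construct an order $<_w$ on $W$, in which worlds nearer to $w$ precede farther ones, such that
\begin{equation}\label{eq:cl}
s^\infty(w,A)=\min(A\cap W,<_w).
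\end{equation}
For any such order, \eqref{eq:cl} is immediate if $d(w,A)$ is $0$ or $\infty$, so we assume $0<d(w,A)<\infty$.

In case (a), put $r<_w r'$ iff $\kappa_w(r)$ is smaller than $\kappa_w(r')$. By Lemma~\ref{lem:N}(c), each set in the union~\eqref{eq:limit} consists of the successors in $A$ with least label. So the union is the set of endpoints of optimal routes, which is~\eqref{eq:cl}.

In case (b), a word determines at most one route from $w$, so $\kappa_w$ is injective. For $r\in W\setminus\{w\}$, let its \emph{parent} be the world $v\in W$ with $r\in D_v$ and least $\kappa_w(v)$. Place $w$ first. Compare worlds with different parents by the $\kappa_w$-values of their parents, and worlds with the same parent $v$ by $\prec_v$. This is an order, and nearer worlds precede farther ones. Given $A$, let $v\in W$ have least $\kappa_w(v)$ among the worlds with a successor in $A$. If one word is smaller than another, it remains smaller after any letter is appended to each. Hence $v$ is the penultimate world of the unique optimal route to $A$. All members of $A\cap D_v$ have parent $v$, and all other members of $A\cap W$ have later parents. Therefore $\min(A\cap W,<_w)=\min(A\cap D_v,\prec_v)$, and~\eqref{eq:cl} follows from~\eqref{eq:limit}.

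Thus the limit is a CL operator. For $\diamond^n$, take as credible set the worlds at distance at most $n$ from $w$, ordered by $<_w$. If $d(w,A)\le n$, then $s^n(w,A)=s^\infty(w,A)$, and (S1) follows from~\eqref{eq:cl}, because nearer worlds come first. If $n<d(w,A)<\infty$, then $s^n(w,A)$ lies in the credible set and $\kappa_w$ is constant on it. It is therefore an antichain in case (a), and a singleton in case (b). If $d(w,A)=\infty$, it is $\{w\}$. So (S2) holds as well.
\end{proof}

\subsection{Two Obstructions}

Let $\R$ be a class of orders, closed under isomorphism. An \emph{$\R$-assignment} is an assignment in which every local order with at least two elements belongs to $\R$.

Suppose that $Q\in\R$ is not rigid. Then $Q$ has an automorphism $\tau$ of prime order $p$. Let $u_0,\dots,u_{p-1}$ be distinct elements with $\tau u_i=u_{i+1}$, indices being read modulo $p$. The next lemma places rotated copies of an order at these elements.

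\begin{lemma}\label{lem:gadget}
Let $\rho$ be a permutation of order $p$ of a finite set $E=R_0\cup\dots\cup R_{p-1}$. Suppose that $(R_i,\prec_i)\in\R$, and that $\rho$ maps each $(R_i,\prec_i)$ isomorphically onto $(R_{i+1},\prec_{i+1})$. Then, over some finite signature, there are a connected $\R$-assignment with $E\subseteq\M$, a world $w$, and a symmetry $\sigma$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $\sigma$ is induced by a permutation of atoms, fixes $w$, and extends $\rho$;
\item for every effective SCL operator over the assignment and every non-empty $A\subseteq E$, the set $s^\infty(w,A)$ is non-empty and is the union of some of the sets $m_i(A)=\min(A\cap R_i,\prec_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $p+\ell$ atoms, and let $\sigma$ be induced by a cyclic permutation of the first $p$. Its orbits on $\M$ have size $1$ or $p$, and there are at least $2^\ell$ of each kind. For large $\ell$, we can identify $Q$ and $E$ with disjoint sets of worlds, so that $\sigma$ extends $\tau$ and $\rho$ and at least two fixed worlds are left over. Call the leftover fixed worlds $w,z_1,\dots,z_b$. Write the leftover orbits of size $p$ as $\{e^j_0,\dots,e^j_{p-1}\}$, for $1\le j\le a$, with $\sigma e^j_i=e^j_{i+1}$. Choose also a $p$-cycle $e^0_0,\dots,e^0_{p-1}$ of $\rho$ in $E$.

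Let the local order be $Q$ at $w$, and $(R_i,\prec_i)$ at $u_i$. Give every other world exactly one successor, according to
\[
e^0_i\to e^1_i\to\dots\to e^a_i\to z_1\to\dots\to z_b\to w,
\]
with all remaining worlds of $Q\cup E$ leading to $z_1$. Every world lies on a route from $w$ back to $w$. So this is a connected $\R$-assignment, and $\sigma$ is a symmetry satisfying (a).

For (b), non-emptiness follows from effectiveness. Only the worlds $u_i$ have successors in $E$, so $A$ can be entered only from some $u_i$ with $A\cap R_i\neq\varnothing$. Whenever such a $u_i$ is visited, (S1) selects exactly $m_i(A)$, and these worlds remain at all later steps.
\end{proof}

\begin{proposition}\label{prop:obstruction}
Let $\R$ contain an order that is not rigid.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\R$ contains an order that is not ranked, then there is a connected $\R$-assignment over which no effective impartial SCL operator has a limit satisfying both \KM6 and \KM8.
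\item If $\R$ contains an order that is not an interval order, the same holds for \KM8 alone.
\end{enumerate}
In both cases, impartiality is needed only for one symmetry, induced by a permutation of atoms.
\end{proposition}

\begin{proof}
In each case we specify the data of Lemma~\ref{lem:gadget} and assume that such an operator exists. Write $t(A)=s^\infty(w,A)$ for $A\subseteq E$, so that $t(\rho A)=\rho\,t(A)$.

(a) Take $R\in\R$ with $x\prec r$ and $c$ incomparable to both. Form $E$ from $p$ disjoint copies $R_i$ of $R$ by identifying all copies of $r$, and let $\rho$ shift the copies. Write $x_i,c_i$ for the copies of $x,c$, and put $X=\{x_0,\dots,x_{p-1}\}$.

For $A=X\cup\{r,c_0,\dots,c_{p-1}\}$, we have $m_i(A)=\{x_i,c_i\}$. So $c_j\in t(A)$ for some $j$. Let $B=\{x_{j+1},r,c_j\}$. By \KM6, $c_j\in t(B)$. Only $R_j$ contains $c_j$, and hence $t(B)$ includes $m_j(B)=\{r,c_j\}$. By \KM6 again, $r\in t(\{x_{j+1},r\})$. Applying powers of $\rho$ gives $r\in t(\{x_i,r\})$ for every $i$. Repeated use of \KM8 yields $r\in t(X\cup\{r\})$. But $m_i(X\cup\{r\})=\{x_i\}$ for every $i$, a contradiction.

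(b) Take $R\in\R$ with four elements whose only comparabilities are $x\prec r$ and $x'\prec r'$. Form $E$ from $p$ disjoint copies of $R$ by identifying all copies of $r$, identifying all copies of $r'$, and identifying $x'_i$ with $x_{i+1}$. No two elements of one copy are identified. Let $\rho$ shift the copies, and again put $X=\{x_0,\dots,x_{p-1}\}$.

In each $R_i$, the elements $r$ and $r'$ are incomparable, and $x_0$ lies below at most one of them. So every $m_i(\{x_0,r,r'\})$ contains $r$ or $r'$. Hence $t(\{x_0,r,r'\})$ contains some $r^*\in\{r,r'\}$. As $\rho$ fixes $r$ and $r'$, we get $r^*\in t(\{x_i,r,r'\})$ for every $i$. By \KM8, $r^*\in t(X\cup\{r,r'\})$. But $m_i(X\cup\{r,r'\})=\{x_i,x_{i+1}\}$ for every $i$, a contradiction.
\end{proof}

\begin{example}[The Two-Handed Robot, Continued]
Argument (a) applies to Example~\ref{ex:robot}, with $p=2$. When all five places are allowed, some sink is a possible outcome, say the left one. By \KM6, it remains possible when only the left sink, the shelf, and the right table are allowed. So the left hand may be used for that instruction. That hand cannot reach the right table, so it may choose the shelf. By \KM6, the shelf is then possible when the only alternative is the right table, and by symmetry the same holds for the left table. Yet neither hand chooses the shelf when both tables are allowed, contrary to \KM8.
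\end{example}

\subsection{The Classification}

Let $\Sigma\subseteq\{\KM6,\KM7,\KM8\}$. We say that $\R$ \emph{secures} $\Sigma$ if, for every finite signature and every $\R$-assignment, there is an effective impartial SCL operator over the assignment whose limit satisfies $\Sigma$.

\begin{theorem}\label{thm:main}
Let $\R$ be a class of finite orders closed under isomorphism, and let $\Sigma$ be as above.
\begin{enumerate}[label=(\roman*)]
\item If $\KM8\notin\Sigma$, then $\R$ secures $\Sigma$.
\item If $\KM8\in\Sigma$ and $\KM6\notin\Sigma$, then $\R$ secures $\Sigma$ iff all its members are interval orders or all its members are rigid.
\item If $\KM6,\KM8\in\Sigma$, then $\R$ secures $\Sigma$ iff all its members are ranked or all its members are rigid.
\item The condition in (iii) holds iff every $\R$-assignment, over every finite signature, admits an effective impartial SCL operator all of whose positive powers are SCL operators.
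\end{enumerate}
In the positive cases, the operator can be chosen prompt and consistency-preserving. In the negative cases, a connected assignment witnesses the failure.
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:dilation}. We prove the other parts together.

\medskip\noindent\underline{\bf Sufficiency of the conditions.} Orders with at most one element are ranked and rigid. If all members of $\R$ are interval orders, or all are ranked, use the canonical labelling with Proposition~\ref{prop:interval} or Proposition~\ref{prop:ranked}(a), respectively.

Suppose that all members are rigid. Choose a representative of each isomorphism type of local order, and number its elements along a linear extension. Transfer these numbers to each local order through its \emph{unique} isomorphism with the representative. This gives an injective labelling $\lambda$. A symmetry restricts to isomorphisms between local orders, so by uniqueness it preserves $\lambda$. Hence $\diamond_\lambda$ is impartial, and Proposition~\ref{prop:ranked}(b) applies. Promptness holds in all cases by Lemma~\ref{lem:routes}.

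\medskip\noindent\underline{\bf Necessity of the conditions.} For (ii) and (iii), apply Proposition~\ref{prop:obstruction}(b) and (a), respectively. For (iv), suppose that the condition fails, and take the connected assignment of Proposition~\ref{prop:obstruction}(a). Let $\diamond$ be effective and impartial over it. For large $n$, we have $s^n(w,A)=s^\infty(w,A)$ for all $w$ and all non-empty $A$. In particular, $s^n(w,\{r\})=\{r\}$ for all $w$ and $r$. If $\diamond^n$ were SCL, Lemma~\ref{lem:normal} would make all its credible sets equal to $\M$. By (S1), the limit would then be a KM operator, contradicting the choice of the assignment.
\end{proof}

Over a connected assignment, securing all three postulates makes the limit a KM operator.

\begin{remark}
Neither demand on the operator can be dropped from the obstructions. The CCL operator over any assignment is impartial and has a CL limit, but need not be effective. Numbering each local order along an arbitrary linear extension gives, by Proposition~\ref{prop:ranked}(b), a prompt operator with a CL limit, but it need not be impartial. The robot of Example~\ref{ex:robot} can thus be rational in the limit if it favours one hand.
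\end{remark}

\section{Forbus Update as a Limit of Small Steps}\label{sec:forbus}

We now start from a KM operator and ask whether it can be carried out gradually. Identify a world with its set of true atoms. Let $h(w,r)=|w\sd r|$ be the Hamming distance, and let $h(w,A)=\min_{r\in A}h(w,r)$ for non-empty $A$. Forbus's operator~\cite{forbus} selects the worlds $r\in A$ that minimize $h(w,r)$. Winslett's operator~\cite{winslett} selects those for which $w\sd r$ is minimal under inclusion.

\begin{definition}[Neutrality and Attainability]
A KM operator is neutral if it commutes with all permutations of $\M$ induced by renaming or negating atoms. For $k\geq1$, it is $k$-attainable if it is the limit of an SCL operator with $h(w,r)\le k$ for all $w$ and all $r\in C_w$.
\end{definition}

No symmetry is required of the SCL operator. The orders $<_w$ of a KM operator are determined by its values on pairs of worlds. So, for a neutral operator, the order ${<}={<_\varnothing}$ is invariant under renaming, and
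\[
r<_w r'\quad\text{iff}\quad w\sd r<w\sd r'.
\]
Such an operator \emph{refines Winslett's} if $X\subsetneq Y$ implies $X<Y$.

\begin{lemma}\label{lem:first}
Let $t$ be the step function of the limit of an SCL operator. If $w\notin A$ and $r\in t(w,A)$, then some $u\in D_w$ satisfies $r\in t(u,A)\subseteq t(w,A)$.
\end{lemma}

\begin{proof}
Let $n\geq1$ be least with $s^n(w,A)\subseteq A$. Then $t(w,A)=\bigcup_{u\in s(w,A)}s^{n-1}(u,A)$. Each set in this union lies in $A$, and hence equals $t(u,A)$. One of them contains $r$. The corresponding $u$ differs from $w$, by the minimality of $n$.
\end{proof}

\begin{theorem}\label{thm:forbus}
Let $\mathcal P$ be any finite non-empty signature.
\begin{enumerate}[label=(\alph*),nosep]
\item Forbus's operator is the only neutral $1$-attainable KM operator.
\item Let $t$ be the step function of a neutral $k$-attainable KM operator that refines Winslett's. Then $h(w,r)\le h(w,A)+k-1$ for all $r\in t(w,A)$. If $|\mathcal P|>k$, some such operator attains this bound.
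\end{enumerate}
\end{theorem}

\begin{proof}
\underline{\bf Existence and sharpness.} Put $X<Y$ iff $X\subsetneq Y$ or $|Y|>\max(|X|,k)$. This order defines a neutral KM operator that refines Winslett's, and that is Forbus's for $k=1$. Let $C_w$ be the Hamming ball of radius $k$ around $w$, ordered by $<_w$. Credible inputs then receive the required result in one step.

If $A\neq\varnothing$ and $h(w,A)=\ell>k$, let $w$ move to the worlds $u$ with $h(w,u)=1$ and $h(u,A)=\ell-1$. These form an antichain. On the empty input, let $w$ stay. After $\ell-k$ steps, the possible worlds are all $v$ with $h(w,v)=\ell-k$ and $h(v,A)=k$. For each such $v$, the set $A\cap C_v$ is an antichain, and is selected in full. So the limit consists of the worlds of $A$ at distance $\ell$ from $w$, as required. For sharpness, take $w=\varnothing$ and $A=\{\{q\},Y\}$, where $|Y|=k$ and $q\notin Y$.

\medskip\noindent\underline{\bf Uniqueness in (a).} Let $t$ be the step function of a neutral $1$-attainable KM operator. For $b\le|\mathcal P|$, let $A_b=\{Z:|Z|\geq b\}$. Starting from $\varnothing$, repetition changes at most one atom per step and stops on entering $A_b$. So $t(\varnothing,A_b)$ is a non-empty family of sets of size $b$. By neutrality, it contains all of them. It follows that
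\begin{enumerate}[label=(\Roman*),nosep,leftmargin=3em]
\item $X<Y$ implies $|X|<|Y|$, so the worlds of an input nearest to the source are always selected;
\item every set of size greater than $b$ lies above some set of size $b$.
\end{enumerate}
We show by induction on $a$ that every set of size $a$ lies below every larger set. Together with (I), this identifies the operator as Forbus's. For $a=0$, the claim is faithfulness. For $a\geq1$, it suffices by (II) to treat sets of size $a+1$.

Suppose that $|X|=a$, $|Y|=a+1$, and $X\not<Y$. Let $A=\{X\}\cup\{Z:|Z|=a+1\}$. By (I), $Y\in t(\varnothing,A)$. Lemma~\ref{lem:first} gives an atom $q$ with
\[
Y\in t(\{q\},A)\subseteq t(\varnothing,A).
\]
If $q\in X$, then $|X\sd\{q\}|=a-1<|Y\sd\{q\}|$, and the induction hypothesis excludes $Y$ from $t(\{q\},A)$. So $q\notin X$. The sets of size $a+1$ containing $q$ are then nearest to $\{q\}$ in $A$. By (I), they belong to $t(\{q\},A)$, and hence to $t(\varnothing,A)$. Thus none of them lies above $X$. However, (II) and neutrality give a set $Z>X$ of size $a+1$. Choose $q'\in Z\setminus X$. Exchanging $q$ and $q'$ fixes $X$, and turns $Z$ into a set above $X$ that contains $q$. This is a contradiction.

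\medskip\noindent\underline{\bf The bound in (b).} Property (I) holds here too. Indeed, if $X<Y$ and $|X|\geq|Y|$, then a subset $X'$ of $X$ of size $|Y|$ satisfies $X'<Y$. A renaming that exchanges $X'$ and $Y$ gives $Y<X'$, which is impossible.

It suffices to prove that $|Y|\geq|X|+k$ implies $X<Y$. Take a counterexample with $|X|$ least. By faithfulness, $X\neq\varnothing$. Let
\[
A=\{Z:Z\supseteq X\}\cup\{Z:|Z|\geq|Y|\}.
\]
By (I), a member of $A$ below $Y$ would contain $X$, and this would give $X<Y$. Hence $Y\in t(\varnothing,A)$. Lemma~\ref{lem:first} gives $U$ with $1\le|U|\le k$ and $Y\in t(U,A)\subseteq t(\varnothing,A)$.

First, $U\subseteq Y$. Otherwise $Y\cup U\in A$ and $(Y\cup U)\sd U\subsetneq Y\sd U$, which excludes $Y$ from $t(U,A)$. Second, $U\not\subseteq X$. Otherwise the minimality of $|X|$ gives $X\setminus U<Y\setminus U$, which again excludes $Y$. So $X\cup U$ properly contains $X$, and does not belong to $t(\varnothing,A)$.

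On the other hand, $X\cup U$ is at distance $|X\setminus U|$ from $U$. No superset of $X$ is closer to $U$, and every set of size at least $|Y|$ is at distance at least $|Y|-k\geq|X|$ from $U$. By (I), $X\cup U\in t(U,A)\subseteq t(\varnothing,A)$, a contradiction.
\end{proof}

For instance, on $n\geq2$ atoms, Winslett's operator selects both worlds of $\{\{q\},\mathcal P\setminus\{q\}\}$ from $\varnothing$. It is therefore $k$-attainable only if $k\geq n-1$.

\section{Conclusion}

Selective acceptance allows an update to be spread over several attempts. For effective and impartial operators over finite signatures, we have determined which classes of local orders guarantee that the attempts can be made to satisfy a given set of KM postulates in the limit. Apart from the rigid case, the boundaries are interval orders for the disjunction postulate, and total preorders for that postulate together with the conjunction postulate. Among neutral KM operators, the ability to proceed one atom at a time singles out Forbus's.

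The classification concerns classes of orders. An individual assignment with unranked local orders may still admit a suitable operator, as the Hamming balls of Section~\ref{sec:forbus} illustrate, and we leave open the complexity of recognizing such assignments. It would also be of interest to describe all neutral $k$-attainable operators for $k\geq2$.

\end{document}
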